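# Optimal landscape modification for the random field Curie-Weiss model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much landscape modification can shorten the relaxation time of single-flip Metropolis dynamics in the random field Curie-Weiss model with $N$ spins at a fixed subcritical temperature $1/\beta$. The modification may depend on $N$ and on the fields, but its stationary law must stay within total variation distance $1/4$ of the Gibbs distribution. For fields $\pm\theta$ with $\beta>\cosh^2(\beta\theta)$, the best relaxation time is polynomial if and only if $\theta\le\frac13\ln(2+\sqrt3)$. Above this value it is exponential, and we identify the rate. For Gaussian fields, and for every symmetric unimodal density with finite moments, the logarithm of the best relaxation time divided by $\sqrt N$ converges in law to an explicit functional of a Gaussian process. With positive limiting probability some modification relaxes in polynomial time. With the complementary probability, which is also positive, all of them need stretched exponential time, although the phase transition is continuous. This last lower bound also holds for all uniformly Lipschitz transformations of the energy, monotone or not.

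## 1. Introduction

Landscape modification accelerates the Metropolis-Hastings algorithm by raising the temperature wherever the energy exceeds a threshold $c$. A non-decreasing function $f$ prescribes the size of the increase. Choi (2020) introduced the method on finite state spaces, building on Fang et al. (1997). It is related to the energy transformation of Catoni (1998).

For the Curie-Weiss model in a constant field, Choi (2020, Theorem 3.1) gives conditions on $f$ and $c$ under which the crossover time becomes subexponential. For the model with random fields $\pm\theta$, Theorem 3.2 of that paper states only that the exponential rate of the relaxation time does not increase. This leaves open how small the rate can be made, and whether polynomial time is within reach.

We answer both questions by optimizing over all $f$ and $c$. Let $T_N$ be the infimum of the relaxation time over the modifications whose stationary law is within total variation distance $1/4$ of the Gibbs distribution. The inverse temperature $\beta$ is fixed. Our contributions are as follows.

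1. **A sharp threshold and the optimal exponent for binary fields.** In Section 3 we take fields $\pm\theta$ in the regime $\beta>\cosh^2(\beta\theta)$ of Choi (2020). If $\theta\le\theta_*:=\frac13\ln(2+\sqrt3)$, then almost surely $T_N=\mathcal O(N^9)$. If $\theta>\theta_*$, then almost surely $N^{-1}\ln T_N\to\Gamma(\theta)>0$. Here $\Gamma(\theta)$ is the free energy barrier at phase coexistence, and it does not depend on $\beta$.

2. **A stretched exponential barrier for Gaussian fields.** In Section 4 the fields have a symmetric unimodal density with finite moments and the temperature is subcritical. The barrier of order $N$ can then always be removed, but a random barrier of order $\sqrt N$ may remain. We prove that $N^{-1/2}\ln T_N$ converges in law to an explicit variable $\Xi$, that $0<\mathbb P(\Xi=0)<1$, and that $\mathbb P(T_N\le CN^9)\to\mathbb P(\Xi=0)$. Thus "subexponential" cannot be improved to "polynomial" with high probability.

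3. **Optimality among energy transformations.** In the setting of item 2, the limit is unchanged if we allow every transformation of the energy with a fixed Lipschitz constant $L\ge\beta$, even with a far weaker accuracy requirement. The lower bound therefore extends to simulated tempering with bounded inverse temperatures and non-negligible weight on the target.

The unmodified dynamics was analysed by Mathieu and Picco (1998) and Bianchi et al. (2009). Choi (2022) states polynomial bounds for landscape modification at inverse temperatures that grow with $N$, a regime we do not consider. The value $\theta_*$ is the known tricritical point (Aharony, 1978; Salinas and Wreszinski, 1985). It is also known that the free energies of the two phases differ by a random amount of order $\sqrt N$ (Amaro de Matos et al., 1992; Külske, 1997).

The closest dynamical results concern tempering. It is rapid for the Curie-Weiss model (Madras and Zheng, 2003) and torpid for the three-state mean-field Potts model (Bhatnagar and Randall, 2016). For the Blume-Emery-Griffiths model its speed is decided by the order of the transition (Ebbers et al., 2014). Item 1 is a dichotomy of that kind, with an optimization over all modifications and an exact exponent.

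Tempering can also fail without a first-order transition, as in the random energy model (Ebbers and Löwe, 2009). Woodard et al. (2009) prove torpid mixing when a mode loses its weight as the temperature changes. Machta (2009) argues heuristically that parallel tempering is efficient when the free energy difference of two wells is monotone in the temperature, and is trapped when it changes sign. The same mechanism drives item 2. What we add is the exact part of the barrier that no reweighting of the energy can remove, and its limit law. Our lower bounds concern these dynamics only, since the model is easy to sample by other means.

### 1.1. Notations

We write $a_+=\max\{a,0\}$ and $a\wedge a'=\min\{a,a'\}$. The letters $C$ and $\kappa$ denote positive constants that do not depend on $N$ and may change from line to line. Subscripts $b,x,z$ on the functions $F,G,P,q$ denote partial derivatives. The symbols $\mathbb P$ and $\mathbb E$ refer to the fields.

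## 2. Metropolis-Hastings with an optimal landscape modification

Let $h,h_1,h_2,\dots$ be i.i.d. symmetric random variables. On $\{-1,1\}^N$ put
$$m(\sigma)=\frac1N\sum_{i=1}^N\sigma_i,\qquad H(\sigma)=-\frac N2m(\sigma)^2-\sum_{i=1}^Nh_i\sigma_i .$$
Let $\pi_b=e^{-bH}/Z_N(b)$ be the Gibbs distribution at inverse temperature $b$. The target is $\pi_\beta$, where $\beta=1/\epsilon>1$ is fixed.

For a positive measure $\mu$, the continuized single-flip Metropolis chain has Dirichlet form and relaxation time
$$\mathcal E_\mu(g)=\frac1N\sum_{\{\sigma,\sigma'\}}\big(\mu(\sigma)\wedge\mu(\sigma')\big)\big(g(\sigma)-g(\sigma')\big)^2,\qquad t_{rel}(\mu)=\sup_g\frac{\min_{a\in\mathbb R}\mu\big((g-a)^2\big)}{\mathcal E_\mu(g)} .$$
The sum runs over the edges of the cube and the supremum over non-constant $g$. Scaling $\mu$ does not change $t_{rel}(\mu)$. For $\phi:\mathbb R\to\mathbb R$, let $\pi^\phi$ be the probability measure proportional to $e^{-\phi(H)}$.

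**Definition 2.1.** Following Choi (2020), we call $\phi$ a *landscape modification* if
$$\phi'(u)=\frac1{f((u/N-c)_+)+\epsilon},$$
where $c\ge\min H/N$ and $f:[0,\infty)\to[0,\infty)$ is differentiable and non-decreasing with $f(0)=0$. For a fixed $L\ge\beta$, set
$$T_N=\inf\big\{t_{rel}(\pi^\phi):\ \phi\text{ is a landscape modification},\ \|\pi^\phi-\pi_\beta\|_{TV}<1/4\big\},$$
$$T_N^L=\inf\big\{t_{rel}(\pi^\phi):\ \phi\text{ is }L\text{-Lipschitz},\ \|\pi^\phi-\pi_\beta\|_{TV}<1-e^{-N^{1/3}}\big\}.$$

Both infima are taken after the fields are revealed. A landscape modification is concave with continuous derivative in $(0,\beta]$, so $T_N^L\le T_N$. Some accuracy requirement is needed, because a very steep $f$ can turn the chain into the simple random walk. For these chains the total variation mixing time and the relaxation time agree up to a factor $\mathcal O(N)$.

Three facts follow directly from the definitions. First, $\mathcal E_\mu+\mathcal E_{\mu'}\le\mathcal E_{\mu+\mu'}$. Second,
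$$\mu\le\mu'\le K\mu\quad\Longrightarrow\quad t_{rel}(\mu')\le K\,t_{rel}(\mu).\tag{2.1}$$
Third, let $\pi$ be a probability measure and let $\partial A$ be the set of points of $A$ with a neighbour outside $A$. Taking $g=\mathbf 1_A$ gives
$$\pi(A)\wedge\pi(A^c)\le2\,t_{rel}(\pi)\,\pi(\partial A).\tag{2.2}$$

We next linearize the interaction, as in the Hubbard-Stratonovich transformation. For $b>0$ and $x\in\mathbb R$, let $\rho_{b,x}$ be the product probability measure proportional to $\exp\sum_i(x+bh_i)\sigma_i$, and put
$$P_N(b,x)=-\frac{Nx^2}{2b}+\sum_{i=1}^N\ln\big(2\cosh(x+bh_i)\big).$$
Expanding the square shows that
$$e^{-bH(\sigma)}=e^{P_N(b,x)}\rho_{b,x}(\sigma)\,e^{N(x-bm(\sigma))^2/(2b)}.\tag{2.3}$$
Consequently
$$e^{P_N(b,x)}\le Z_N(b),\qquad\sum_{\sigma:\,m(\sigma)=m}e^{-bH(\sigma)}\le e^{P_N(b,bm)}.\tag{2.4}$$
If $\sum|h_i|=\mathcal O(N)$, then $P_N$ and $\ln\rho_{b,x}(\sigma)$ are $\mathcal O(N)$-Lipschitz in $(b,x)$ on each compact $\mathcal K\subset(0,\infty)\times\mathbb R$. Comparison with a grid of mesh $1/N$ gives
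$$\sum_\sigma\sup_{(b,x)\in\mathcal K}\rho_{b,x}(\sigma)=\mathcal O(N^2).\tag{2.5}$$
Splitting $P_N$ into its even and odd parts in $x$ gives $P_N(b,x)=NF_N(b,x^2)+\sqrt N\,D_N(b,x)$, where
$$F_N(b,z)=-\frac z{2b}+\frac1{2N}\sum_i\ln\big(2\cosh2\sqrt z+2\cosh2bh_i\big),$$
$$D_N(b,x)=\frac1{\sqrt N}\sum_i\operatorname{arctanh}(\tanh x\tanh bh_i).$$
Both functions are smooth, also at $z=0$. We write
$$F=\mathbb EF_N,\qquad P(b,x)=F(b,x^2),\qquad p(b)=\max_{z\ge0}F(b,z),\qquad p_N(b)=\max_{z\ge0}F_N(b,z).$$
The maxima are attained at points $z<b^2$. Reversing all fields and spins changes the sign of $D_N$ and preserves $F_N$, $T_N$ and $T_N^L$.

Our upper bounds come from the next lemma. Its proof uses the mixture decomposition method of Madras and Randall (2002) and Ge et al. (2018).

**Lemma 2.1.** *Let $1/2\le b_0<\beta$ and $\sum|h_i|\le KN$, and let $\Lambda:[b_0,\beta]\to\mathbb R$ be $KN$-Lipschitz. On $\mathcal R=[b_0,\beta]\times[-\beta,\beta]$ put $U(b,x)=\Lambda(b)-P_N(b,x)$. Suppose that a point $o=(\beta,x_o)\in\mathcal R$ satisfies $U(o)\le\min U+\Delta_0$, and that every $a\in\mathcal R$ is joined to $o$ by a path in $\mathcal R$ on which $U\le U(a)+\Delta$. Then*
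$$T_N\le C(\beta,K)\,N^9e^{\Delta+\Delta_0}.$$

The choice $\Lambda=Np_N$ corresponds to the flat histogram weights of Berg and Neuhaus (1992). The second lemma gives a condition under which this choice leaves no barrier.

Say that $F$ (or $F_N$) has a *continuous transition at $b_0$ with ridge $z(\cdot)$* if $z:[b_0,\beta]\to[0,\beta^2]$ is continuous, $z(b_0)=0$, and $F_z(b,\zeta)$ has the same sign as $z(b)-\zeta$ on $[b_0,\beta]\times[0,\beta^2]$. For a function $G(b,x)$ that is odd in $x$, define
$$J[G](b)=F_{bz}(b,x^2)G_x(b,x)-2xF_{zz}(b,x^2)G_b(b,x)\quad\text{at }x=\pm\sqrt{z(b)}.$$
The two signs give the same value.

**Lemma 2.2.** *Suppose that the following hold along a sequence of values of $N$.*

1. *$\sum|h_i|\le KN$ and $P_N/N=F_N(b,x^2)+\delta_NG_N(b,x)$, where $0\le\delta_N\to0$ and $G_N$ is odd in $x$. Moreover $F_N\to F$ and $G_N\to G$ in $C^2$ for $b\in[1/2,\beta]$, $z\le\beta^2$, $|x|\le\beta$.*
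2. *$F_N$ and $F$ have continuous transitions at $\beta_{c,N}\to\beta_c\in(1,\beta)$ with ridges $z_N$ and $z$. Moreover $z(\beta)>0$ and $F_{zz}(\beta,z(\beta))<0$.*
3. *$J[G]>0$ on $[\beta_c,\beta]$.*

*Then $T_N\le C(\beta,K)N^9$ for all large $N$ in the sequence.*

### 2.1. Proof of Lemma 2.1

Take a grid of mesh at most $1/N$ in $\mathcal R$ with $n=\mathcal O(N^2)$ points. Put $\mu=\sum_ae^{-U(a)}\rho_a$, summed over the grid, and let $o'$ be a grid point nearest to $o$.

If $|a-a'|\le C/N$, then $\rho_{a'}\le C\rho_a$, and hence $(\rho_{a'}(g)-\rho_a(g))^2\le C\operatorname{Var}_{\rho_a}(g)$. Round the path from $a$ to $o$ to the grid and erase its loops. This gives a chain of at most $n$ grid points $a'$ from $a$ to $o'$, with steps of length $\mathcal O(1/N)$ and with $e^{-U(a)}\le Ce^\Delta e^{-U(a')}$. By the Cauchy-Schwarz inequality,
$$\mu\big((g-\rho_{o'}(g))^2\big)=\sum_ae^{-U(a)}\Big[\operatorname{Var}_{\rho_a}(g)+(\rho_a(g)-\rho_{o'}(g))^2\Big]\le Cn^2e^\Delta\sum_ae^{-U(a)}\operatorname{Var}_{\rho_a}(g).$$
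The Efron-Stein inequality gives $\operatorname{Var}_{\rho_a}(g)\le N\mathcal E_{\rho_a}(g)$. Therefore $t_{rel}(\mu)\le Cn^2Ne^\Delta$.

Let $\phi_0(u)=\min_{b\in[b_0,\beta]}\{bu+\Lambda(b)\}$. This function is concave with slopes in $[b_0,\beta]$. By (2.3), $e^{-\phi_0(H)}=\max_{a\in\mathcal R}e^{-U(a)}\rho_a$, so
$$\mu/n\le e^{-\phi_0(H)}\le C\mu .$$

It remains to turn $\phi_0$ into an accurate landscape modification. Define $M$ by
$$Me^{-\Lambda(\beta)}Z_N(\beta)=4e^\beta\sum_\sigma e^{-\phi_0(H(\sigma))}.$$
Then $1\le M\le Cne^{\Delta_0}$, where the upper bound uses (2.4) at the point $o$. Put
$$\phi_1(u)=\phi_0(u)\wedge\big(\beta u+\Lambda(\beta)-\ln M\big).$$
Since $\phi_0(u)-\beta u$ is non-increasing, the linear term attains this minimum exactly on a half-line $u\le u_0$. The definition of $M$ forces $u_0\ge\min H$.

Let $\phi$ be the convolution of $\phi_1$ with a smooth probability density supported in $[0,1]$. It is smooth and concave, with $\phi'\in[b_0,\beta]$, with $\phi'=\beta$ on $(-\infty,u_0]$, and with $\phi_1-\beta\le\phi\le\phi_1$. So it is a landscape modification, with $c=u_0/N$ and $f(v)=1/\phi'(u_0+Nv)-\epsilon$.

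Let $\ell$ be the affine function that agrees with $\phi$ on $(-\infty,u_0]$. Then
$$e^{-\ell}\le e^{-\phi}\le e^{-\ell}+e^\beta e^{-\phi_0},\qquad\sum_\sigma e^{-\ell(H(\sigma))}\ge4e^\beta\sum_\sigma e^{-\phi_0(H(\sigma))}.$$
Hence $\pi^\phi\ge\frac45\pi_\beta$, and the total variation distance is at most $1/5$. Finally $\mu/n\le e^{-\phi(H)}\le CM\mu$, so (2.1) gives $t_{rel}(\pi^\phi)\le Cn^4Ne^{\Delta+\Delta_0}$. ∎

### 2.2. Proof of Lemma 2.2

We apply Lemma 2.1 with $b_0=\beta_{c,N}$ and $\Lambda=Np_N$. By the envelope theorem, $p_N'(b)=\partial_bF_N(b,z_N(b))$, which is bounded in terms of $\beta$ and $K$.

If $\delta_N=0$, then $U$ decreases in the $x$ direction from any point to the connected curve $x^2=z_N(b)$, on which it vanishes. So we may take $\Delta=\Delta_0=0$.

Now let $\delta_N>0$. We show that for large $N$ the function $U$ has a single local minimum in $\mathcal R$, located on the side $b=\beta$. Every component of a set $\{U<t\}$ contains a local minimum, so these sets are then path connected. Lemma 2.1 then applies with $\Delta=1$ and $\Delta_0=0$.

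Let $(b_N,x_N)$ be local minima of $U$, and pass to a subsequence converging to $(b,x)$. For $|x_N|=\beta$ the derivative $\partial_xP_N$ would have the sign of $-x_N$, so $|x_N|<\beta$. Hence $\partial_xP_N=0$ and $\partial_x^2P_N\le0$ at $(b_N,x_N)$. In the limit either $F_z(b,x^2)=0$, or $x=0$ and $F_z(b,0)\le0$. In both cases $x^2=z(b)$. Also $z_N(b_N)\to z(b)$, because $z(b)$ is the only zero of $F_z(b,\cdot)$.

Put $r=x_N^2-z_N(b_N)$. Let $\alpha$ and $\gamma$ be the averages of $-\partial_z^2F_N(b_N,\cdot)$ and $\partial_b\partial_zF_N(b_N,\cdot)$ between $z_N(b_N)$ and $x_N^2$. The sign condition on $\partial_zF_N$ gives $\alpha\ge0$. At $(b_N,x_N)$ we have
$$2x_N\alpha r=\delta_N\partial_xG_N,\qquad v:=-N^{-1}\partial_bU=\gamma r+\delta_N\partial_bG_N .$$
Set $J_N=\gamma\,\partial_xG_N+2x_N\alpha\,\partial_bG_N$. Then $J_N\to J[G](b)>0$, and the two equations give
$$2x_N\alpha v=\delta_NJ_N,\qquad v\,\partial_xG_N=rJ_N.\tag{2.6}$$
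By the first identity, for large $N$ the numbers $x_N$ and $v$ are non-zero and have the same sign. Since $(b_N,x_N)$ is a local minimum, either $v>0$ and $b_N=\beta$, or $v<0$ and $b_N=\beta_{c,N}$.

Suppose the second case occurs infinitely often. Then $(b,x)=(\beta_c,0)$ and $r=x_N^2>0$. The sign condition gives $F_{bz}(\beta_c,0)\ge0$, so $J[G](\beta_c)>0$ implies $G_x(\beta_c,0)>0$. The second identity in (2.6) now gives $v>0$, a contradiction.

So for large $N$ all local minima lie on $b=\beta$, and they converge to $(\beta,\sqrt{z(\beta)})$. On a fixed neighbourhood of $\sqrt{z(\beta)}$ the function $P_N(\beta,\cdot)$ is strictly concave for large $N$. Hence there is only one local minimum. ∎

## 3. The Curie-Weiss model with binary random fields

In this section $\mathbb P(h=\theta)=\mathbb P(h=-\theta)=1/2$ with $\theta>0$, and $\beta>\cosh^2(\beta\theta)$. Then $F_N=F$ and
$$P(b,x)=-\frac{x^2}{2b}+\frac12\ln(2\cosh2x+2\cosh2b\theta).$$
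The function $b-\cosh^2(b\theta)$ is strictly concave, negative on $[0,1]$ and positive at $\beta$. It therefore has exactly one zero $\beta_c$ in $(1,\beta)$, and its derivative there is positive.

### 3.1. Main results

Recall that $\theta_*=\frac13\ln(2+\sqrt3)$. For $\theta>\theta_*$ let $\beta_t=\inf\{b>0:p(b)>P(b,0)\}$. Lemma 3.1 below shows that $P(\beta_t,\cdot)$ has three global maximizers $0,\pm x_t$, and one local minimizer $x_*$ in $(0,x_t)$. Define
$$\Gamma(\theta)=P(\beta_t,0)-P(\beta_t,x_*)>0 .$$

**Theorem 3.1** (Optimal modification for binary fields). *Suppose $\beta>\cosh^2(\beta\theta)$. The following hold almost surely.*

1. *If $\theta\le\theta_*$, then $T_N=\mathcal O(N^9)$.*
2. *If $\theta>\theta_*$, then $\lim_{N\to\infty}N^{-1}\ln T_N=\Gamma(\theta)$.*

The assumption holds for some $\beta$ exactly when $\theta<\max_yy/\cosh^2y\approx0.4477$. Since $\theta_*\approx0.4390$, both cases occur. The theorem also holds for the induced chain on the two block magnetizations, which is the chain studied by Choi (2020). Indeed, projection cannot increase the relaxation time, and the set used in our lower bound depends only on these magnetizations.

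The reason for the lower bound is that a concave modification is dominated, at each energy, by the Gibbs distribution at the local temperature. It can choose the temperature at which a barrier is crossed, but it cannot do better than the best such choice. The next lemma identifies that choice.

**Lemma 3.1.**

1. *If $\theta\le\theta_*$, then $F$ has a continuous transition at $\beta_c$. On the ridge $F_{bz}>0$ and $F_{zz}\le0$. Moreover $z(\beta)>0$ and $F_{zz}(\beta,z(\beta))<0$.*
2. *If $\theta>\theta_*$, then $3/2\le\beta_t<\beta_c$, and $x_t,x_*$ exist as described above. For $b<\beta_t$ the only global maximizer of $P(b,\cdot)$ is $0$. For $b\in[\beta_t,\beta]$ there is a unique positive local maximizer $x(b)$. It is global and continuous in $b$, and $p(b)-P(b,0)$ increases on $[\beta_t,\beta]$.*
3. *If $\theta>\theta_*$, put*
$$\mathcal V=\{(b,x)\in(0,\beta]\times\mathbb R:\ x>x_*,\text{ or }b>\beta_c\text{ and }x>0\}.$$
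*Then $(b,x(b))\in\mathcal V$ for all $b\in[\beta_t,\beta]$, and $p(b)-P(b,x)\ge\Gamma(\theta)$ on the boundary $\mathcal C$ of $\mathcal V$ relative to $(0,\beta]\times\mathbb R$.*

### 3.2. Proof of Lemma 3.1

Write $y=b\theta$, $Q=\cosh2y$ and $S=\sinh(2x)/(2x)$. Then $2b(\cosh2x+Q)F_z(b,x^2)=q(b,x)$, where
$$q(b,x)=2bS-\cosh2x-Q=2(b-\cosh^2y)+\sum_{j\ge1}\Big(\frac{2b}{2j+1}-1\Big)\frac{(2x)^{2j}}{(2j)!}.$$
Note that $q\to-\infty$ as $x\to\infty$. By Descartes' rule for power series, the number of positive zeros, counted with multiplicity, is at most the number of sign changes of the coefficients. This gives three cases.

- If $\beta_c<b\le\beta$, or $b=\beta_c>3/2$, then $q(b,\cdot)$ has one positive zero. It is simple, and $q>0$ between $0$ and this zero.
- If $b\le\beta_c\wedge\frac32$, then $q<0$ for all $x>0$.
- If $b<\beta_c$, then $q(b,0)<0$ and there are at most two positive zeros.

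In particular, $P(b,\cdot)$ has at most one positive local maximizer, and any such maximizer is non-degenerate.

Next, $\beta_c\le3/2$ if and only if $\theta\le\theta_*$. To see this, put $y_*=3\theta_*/2$, so that $\cosh^2y_*=3/2$. If $\theta\le\theta_*$, then $b-\cosh^2(b\theta)\ge0$ at $b=3/2$, so $\beta_c\le3/2$. Conversely, let $\beta_c\le3/2$. Then $y_c=\beta_c\theta\le y_*$ and $\theta=y_c/\cosh^2y_c$. The function $y/\cosh^2y$ increases on $[0,y_*]$ because $2y_*\tanh y_*<1$. Hence $\theta\le\theta_*$.

We need two further facts:
$$q_b(b,x)>0\ \text{ and }\ P_b(b,x)>P_b(b,0)\qquad\text{if }b\in[\beta_c,\beta],\ x>0,\ q(b,x)=0,\tag{3.1}$$
$$P_{bx}(b,x)>0\qquad\text{if }0<b\le\beta_c,\ x>0.\tag{3.2}$$

*Proof of (3.1).* Put $R=x\coth x\ge1$, so that $2SR=\cosh2x+1$. Comparing Taylor coefficients and using $2^{2j+1}\ge2j(2j+2)$ gives $S^2+S\ge\cosh2x+1$. That is, $S\ge2R-1$. Since $q=0$ and $2b\ge1+Q$,
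$$(1+Q)(S-1)\le\cosh2x-1=2SR-2\le(2R+1)(S-1).$$
Hence $2R\ge Q$. Moreover
$$\cosh2y\cosh y-4y\sinh y=\sum_{j\ge0}\Big(\frac{9^j+1}2-8j\Big)\frac{y^{2j}}{(2j)!}\ge1-\frac32y^2+\frac{25}{24}y^4>0 .$$
Thus $S\ge R\ge Q/2>2y\tanh y$. Using $b\ge\cosh^2y$, we get $q_b=2S-2\theta\sinh2y\ge2S-4y\tanh y>0$. Using $\cosh2x+Q=2bS$, we get
$$P_b(b,x)-P_b(b,0)=\frac{x^2}{2b^2}-\theta\tanh y\,\frac{\cosh2x-1}{\cosh2x+Q}=\frac{x^2}{2b^2}\Big(1-\frac{2y\tanh y}R\Big)>0 .$$

*Proof of (3.2).* The derivative of $b-\cosh^2(b\theta)$ at $\beta_c$ equals $1-2y_c\tanh y_c$ and is positive. So $2y\tanh y<1$ for $b\le\beta_c$, which gives $y<1$ and $Q<5$. Therefore
$$S\le1+\frac{\cosh2x-1}3\le\Big(\frac{\cosh2x+Q}{1+Q}\Big)^2 .$$
Since $2b\le1+Q$,
$$\frac{b^2}xP_{bx}=1-\frac{4byS\sinh2y}{(\cosh2x+Q)^2}\ge1-\frac{2b}{1+Q}\,2y\tanh y>0 .$$

*Item (1).* This follows from the first two cases above, from (3.1), and from $q_b(\beta_c,0)>0$. The ridge is continuous because it is the unique maximizer of $F(b,\cdot)$.

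*Item (2).* Here $\beta_c>3/2$. The cases above give $p(\beta_c)>P(\beta_c,0)$, and $p(b)=P(b,0)$ for $b\le3/2$. So $3/2\le\beta_t<\beta_c$, and $0$ is a global maximizer at $\beta_t$.

Since $q(\beta_t,0)<0$, positive maximizers stay away from $0$ as $b\downarrow\beta_t$. This gives a global maximizer $x_t>0$ at $\beta_t$. The zero count gives exactly one critical point $x_*$ in $(0,x_t)$.

By (3.2), $P(b,x)-P(b,0)$ is strictly increasing in $b\le\beta_c$ for each $x>0$. So $0$ is the only global maximizer for $b<\beta_t$, and is not a global maximizer for $b\in(\beta_t,\beta_c]$. For $b>\beta_c$ it is a local minimizer. Hence $x(b)$ exists and is global on $[\beta_t,\beta]$, and it is smooth by non-degeneracy. The derivative of $p(b)-P(b,0)$ is $P_b(b,x(b))-P_b(b,0)$, which is positive by (3.1) and (3.2).

*Item (3).* For $b\in(\beta_t,\beta_c]$, (3.2) gives $P_x(b,x_*)>0$, so $x(b)>x_*$. This proves the first claim. For the second we follow $\mathcal C$.

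- For $x=x_*$ and $b\le\beta_t$, (3.2) gives $P(b,0)-P(b,x_*)\ge\Gamma(\theta)$.
- For $x=x_*$ and $\beta_t\le b\le\beta_c$, (3.2) gives $P(b,x_t)-P(b,x_*)\ge\Gamma(\theta)$.
- For $b=\beta_c$ and $0\le x\le x_*$, we have $P(\beta_c,x)\le P(\beta_c,x_*)$, since $P(\beta_c,\cdot)$ increases on $[0,x(\beta_c)]$.
- For $x=0$ and $b\ge\beta_c$, we have $p(b)-P(b,0)\ge p(\beta_c)-P(\beta_c,0)\ge\Gamma(\theta)$. ∎

### 3.3. Proof of Theorem 3.1

Put $\delta_N=N^{-1}\sum_i\operatorname{sgn}h_i$, which tends to $0$ almost surely. By reversal we may assume $\delta_N\ge0$. Then
$$P_N/N=P+\delta_NG,\qquad G(b,x)=\operatorname{arctanh}(\tanh x\tanh b\theta).$$

*Item (1).* We have $G_x>0$ and $xG_b\ge0$. Lemma 3.1(1) therefore gives $J[G]>0$, and Lemma 2.2 applies.

*Item (2), upper bound.* Take $b_0=\beta_t$, $\Lambda=Np$ and $o=(\beta,x(\beta))$ in Lemma 2.1. Then $U=N(p-P)+o(N)$ uniformly.

From any point, move in the $x$ direction with $P$ increasing until a local maximizer is reached. It is one of $0,\pm x(b)$. Follow that branch down to $b=\beta_t$. By Lemma 3.1(2), $p-P$ has not increased so far. Then move along $b=\beta_t$ to $x_t$, where $p-P\le\Gamma(\theta)$ throughout. Finally follow $x(b)$ to $o$, where $p-P=0$. So we may take $\Delta=N\Gamma(\theta)+o(N)$ and $\Delta_0=o(N)$.

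*Item (2), lower bound.* Let $\phi$ be admissible in the definition of $T_N$, normalized so that $\pi:=\pi^\phi=e^{-\phi(H)}$. All estimates below are uniform in $\phi$.

For $u\in\mathbb R$ and $b=\phi'(u)$, concavity gives $\phi(H)\le\phi(u)+b(H-u)$. Summing over configurations yields $e^{-\phi(u)}\le e^{-bu}/Z_N(b)$. Hence
$$\pi(\sigma)\le C\,\pi_{\phi'(u)}(\sigma)\qquad\text{whenever }|u-H(\sigma)|\le2+2\theta.\tag{3.3}$$
Note that one flip changes $H$ by at most $2+2\theta$.

Put $\Psi(u,m)=(\phi'(u),\phi'(u)m)$. For a compact $\mathcal K\subset(0,\beta]\times\mathbb R$, let $\Sigma_{\mathcal K}$ be the set of $\sigma$ such that $\Psi(u,m')\in\mathcal K$ for some $u,m'$ with $|u-H(\sigma)|\le2+2\theta$ and $|m'-m(\sigma)|\le2/N$. By (3.3) and (2.3), such a configuration satisfies
$$\pi(\sigma)\le C\sup_{(b,x)\in\mathcal K}e^{P_N(b,x)}\rho_{b,x}(\sigma)/Z_N(b).$$
Then (2.4) and (2.5) give
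$$\pi(\Sigma_{\mathcal K})\le\exp\Big(-N\min_{\mathcal K}(p-P)+o(N)\Big).\tag{3.4}$$

Let $A=\{\sigma:\Psi(H(\sigma),m(\sigma))\in\mathcal V\}$. Suppose $\sigma\in A$ has a neighbour $\sigma'\notin A$. The image under $\Psi$ of the segment from $(H(\sigma),m(\sigma))$ to $(H(\sigma'),m(\sigma'))$ meets $\mathcal C\cap\{|x|\le b\}$. This set is compact, so (3.4) and Lemma 3.1(3) give
$$\pi(\partial A)\le e^{-N\Gamma(\theta)+o(N)}.$$
By (2.2), it remains to show that $A$ and $A^c$ both have mass $e^{-o(N)}$.

Put $m_1=x(\beta)/(2\beta)$. By (2.4), $\pi_\beta(|m|<m_1)\to0$, so $\pi(|m|\ge m_1)\ge1/2$ for large $N$. Choose an involution $\iota$ of the sites with $h_{\iota(i)}=-h_i$ for all but $N\delta_N$ indices. The bijection $\sigma\mapsto(-\sigma_{\iota(i)})_i$ reverses $m$ and changes $H$ by at most $2\theta N\delta_N=o(N)$. Since $\phi$ is $\beta$-Lipschitz, both $\{m\ge m_1\}$ and $\{m\le-m_1\}$ have mass $e^{-o(N)}$. The second set lies in $A^c$.

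Finally, $\{m\ge m_1\}\setminus A$ has exponentially small mass. We split it according to whether $\phi'(H(\sigma))\le b_1$, for a small fixed $b_1>0$. By (3.3) and Hoeffding's inequality, the first part has mass at most $C\exp(b_1(1+2\theta)N-m_1^2N/2)$. For the second part apply (3.4) to
$$\mathcal K=\{(b,x):b_1\le b\le\beta,\ bm_1\le x\le b\}\setminus\mathcal V.$$
By Lemma 3.1 this compact set contains no global maximizer of any $P(b,\cdot)$, so $\min_{\mathcal K}(p-P)>0$. ∎

## 4. The Curie-Weiss model with Gaussian and other unimodal random fields

We now consider fields for which the phase transition is always continuous.

**Assumption 4.1.** The variable $h$ has finite moments of all orders and an even density that is non-increasing on $(0,\infty)$. The temperature is subcritical, that is, $\beta\,\mathbb E\cosh^{-2}(\beta h)>1$.

For centred Gaussian fields of variance less than $2/\pi$, this holds at all sufficiently low temperatures.

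### 4.1. Main results

By Lemma 4.1 below there is $\beta_c\in(1,\beta)$ such that $P(b,\cdot)$ is maximal exactly at $\pm x(b)$, where $x(b)=0$ for $b\le\beta_c$ and $x(b)>0$ for $b>\beta_c$. Put
$$g_b(h)=\operatorname{arctanh}(\tanh x(b)\tanh bh).$$
Let $(\mathbf W(b))_{b\in[\beta_c,\beta]}$ be the continuous centred Gaussian process with covariance $\mathbb E[g_s(h)g_t(h)]$. To leading order, $2\sqrt N\,\mathbf W(b)$ describes the logarithm of the ratio between the weights of the two phases under $\pi_b$.

For a continuous function $W$ on $[\beta_c,\beta]$ with $W(\beta_c)=0$ and $W(\beta)\ge0$, define
$$\Xi(W)=\max\Big\{\max_{s\le t}\big(W(s)-W(t)\big),\ \ 2\big(\max W-W(\beta)\big),\ \ -2\min W\Big\}.\tag{4.1}$$
If $W(\beta)<0$, put $\Xi(W)=\Xi(-W)$. When $W(\beta)=0$ the right side of (4.1) equals $2\max|W|$, so the functional is continuous in the supremum norm. It vanishes exactly on monotone functions. We write $\Xi=\Xi(\mathbf W)$.

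**Theorem 4.1** (Limit law for the optimal relaxation time). *Suppose Assumption 4.1 holds, and fix $L\ge\beta$.*

1. *Both $N^{-1/2}\ln T_N$ and $N^{-1/2}\ln T_N^L$ converge in distribution to $\Xi$. Their difference tends to $0$ in probability.*
2. *$\mathbb P(\Xi=0)>0$, and $\mathbb P(\Xi>r)>0$ for every $r>0$.*
3. *There is a constant $C$ such that $\mathbb P(T_N\le CN^9)\to\mathbb P(\Xi=0)$.*

To interpret the theorem, suppose the barrier of order $N$ has been flattened. The chain then passes from the lighter phase to the heavier one by climbing in energy within the first and descending within the second. It visits each energy twice, and $\phi$ has to serve both visits. Wherever $\mathbf W$ moves in the wrong direction, one of the two passages is uphill. This gives the first term in (4.1). The other two terms arise because the target energy must keep its mass.

The lower bound extends to simulated tempering. By this we mean a reversible chain on pairs $(k,\sigma)$ with stationary law $w_k\pi_{b_k}(\sigma)$. It makes single-flip Metropolis moves for $\pi_{b_k}$ at rate one, together with arbitrary moves that change only $k$.

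**Corollary 4.1** (Simulated tempering). *Suppose Assumption 4.1 holds, and fix $L\ge\beta$ and $r>0$. The following event has probability bounded away from zero as $N\to\infty$. Every simulated tempering chain with finitely many levels $b_k\in[0,L]$, one of which is $\beta$ and has weight greater than $e^{-N^{1/3}}$, has relaxation time at least $e^{r\sqrt N}$.*

Put $\bar b=\max\{L,\beta+1\}$. We regard $F_N$ as a function on $[1/2,\bar b]\times[0,\bar b^2]$ and $D_N$ as a function on $[1/2,\bar b]\times[-\bar b,\bar b]$. By the moment assumption and the uniform strong law, there is an event $\Omega_0$ of probability one on which:

- $F_N\to F$ in $C^2$;
- the empirical law of the fields converges weakly, and so do its absolute moments;
- $\max_{i\le N}|h_i|=o(N^{1/4})$.

Theorem 4.1 will follow from two lemmas that hold pointwise on $\Omega_0$.

**Lemma 4.1.** *The function $F$ has a continuous transition at some $\beta_c\in(1,\beta)$, also with $\bar b$ in place of $\beta$. Its ridge $z(b)=x(b)^2$ is strictly increasing, and $F_{zz}<0<F_{bz}$ on the ridge. The derivative $p'$ is continuous and strictly increasing.*

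*On $\Omega_0$, for large $N$, the function $F_N$ likewise has a continuous transition at some $\beta_{c,N}\to\beta_c$ with ridge $x_N(b)^2$. Extend $x_N\ge0$ by zero below $\beta_{c,N}$. Then $p_N'$ is continuous, and $x_N\to x$ and $p_N'\to p'$ uniformly on $[1/2,\bar b]$.*

**Lemma 4.2.** *Fix fields in $\Omega_0$ and a subsequence along which $D_N\to G$ in $C^2$. Put $W(b)=G(b,x(b))$. Along this subsequence:*

1. *$\liminf N^{-1/2}\ln T_N^L\ge\Xi(W)$;*
2. *$\limsup N^{-1/2}\ln T_N\le\Xi(W)$.*

### 4.2. Proof of Lemma 4.1

By Khinchine's representation of unimodal laws, $h$ is uniform on $[-R,R]$ for some random $R>0$. Since $P(b,x)=-x^2/(2b)+\mathbb E\ln(2\cosh(x+bh))$,
$$k(b,z):=1+2bF_z(b,z)=\int_0^1b\,\mathbb E\cosh^{-2}(s\sqrt z+bh)\,ds=\int_0^1\mathbb E\,\frac{\sinh2bR}{R\,(\cosh(2s\sqrt z)+\cosh2bR)}\,ds .$$
The last expression shows that $\partial_zk<0<\partial_bk$, including at $z=0$. Also $k(1,0)<1<k(\beta,0)$, and $k(b,z)<1$ for $z\ge b^2$. The claims about $F$ follow from the implicit function theorem.

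The envelope theorem gives $p'(b)=F_b(b,z(b))$, which is continuous. It is strictly increasing because $p(b)=\max_{|m|\le1}P(b,bm)$ is an attained maximum of strictly convex functions of $b$.

On $\Omega_0$ we have $1+2b\,\partial_zF_N\to k$ in $C^1$. The strict inequalities above therefore persist for large $N$, and the remaining claims follow. ∎

### 4.3. Proof of Lemma 4.2(1)

By reversal we may assume $W(\beta)\ge0$. Put $w=N^{1/4}$ and $e_N(b)=-Np_N'(b)$, and define
$$B_\pm(b)=\{\sigma:\ \pm m(\sigma)>0,\ |H(\sigma)-e_N(b)|\le w\}.$$

*Step 1: the weight of an energy window.* We claim that, uniformly for $b$ in compact subsets of $(\beta_c,\bar b]$,
$$\ln\sum_{\sigma\in B_\pm(b)}e^{-bH(\sigma)}=Np_N(b)\pm\sqrt N\,W(b)+o(\sqrt N).\tag{4.2}$$
By (2.4), the left side is at most $\ln(N+1)+\max_{0\le\pm x\le b}P_N(b,x)$. The maximizers converge uniformly to $\pm x(b)$, and $F_N\le p_N$. This gives the upper bound.

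For the lower bound take $x=\pm x_N(b)$ and $\rho=\rho_{b,x}$. By (2.3) it suffices to show $\rho(B_\pm(b))\ge\kappa N^{-1/4}$. Write
$$H=Y-\frac N2\Big(m-\frac xb\Big)^2,\qquad Y=\frac{Nx^2}{2b^2}-\sum_i\Big(h_i+\frac xb\Big)\sigma_i .$$
At $(b,x)$ we have $\partial_xP_N=\mathcal O(\sqrt N)$ and $\partial_bP_N=-e_N(b)+\mathcal O(\sqrt N)$. It follows that
$$\rho(m)=x/b+\mathcal O(N^{-1/2}),\qquad\rho(Y)=e_N(b)+\mathcal O(\sqrt N).$$
Under $\rho$ the terms of $Y$ are independent. On $\Omega_0$ their total variance $\sum_i(h_i+x/b)^2\cosh^{-2}(x+bh_i)$ is of order $N$, and their third absolute moments sum to $\mathcal O(N)$. The Berry-Esseen theorem gives
$$\rho\big(|Y-e_N(b)|\le w/2\big)\ge\kappa N^{-1/4}-CN^{-1/2}.$$
Hoeffding's inequality gives $\rho(N(m-x/b)^2>w)\le2e^{-\kappa w}$. Since $|x|$ is bounded away from zero, these two bounds prove (4.2).

Now let $\phi=\phi_N$ be admissible in the definition of $T_N^L$, normalized so that $\pi:=\pi^\phi=e^{-\phi(H)}$. Put
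$$V^\pm(b)=-N^{-1/2}\ln\pi(B_\pm(b))\ge0,\qquad a_N(b)=be_N(b)-\phi(e_N(b))+Np_N(b).$$
On a window, $\phi(H)$ and $bH$ vary by $\mathcal O(w)$. So (4.2) gives $V^\pm(b)=-N^{-1/2}a_N(b)\mp W(b)+o(1)$. In particular,
$$V^-(b)-V^+(b)=2W(b)+o(1),\qquad a_N(b)\le o(\sqrt N).\tag{4.3}$$
The first relation holds whatever $\phi$ is.

*Step 2: there is no shortcut through $m=0$.* Fix $s\in(\beta_c,\beta)$. We claim that
$$\pi\big(|m|\le2/N,\ H\le e_N(s)\big)\le e^{-\kappa N}.\tag{4.4}$$
Let $\sigma$ belong to this set. Choose $b\in[s,\bar b]$ with $e_N(b)=H(\sigma)$ if possible. Otherwise $H(\sigma)<e_N(\bar b)$, and we take $b=\bar b\ge L$. In both cases $\phi(e_N(b))-\phi(H(\sigma))\le b\,(e_N(b)-H(\sigma))$. By (4.3), and by (2.3) with $x=0$,
$$\pi(\sigma)\le e^{a_N(b)-Np_N(b)-bH(\sigma)}\le e^{-N(p(b)-F(b,0))+o(N)}\rho_{b,0}(\sigma).$$
The function $p(b)-F(b,0)$ has a positive minimum on $[s,\bar b]$, so (2.5) gives (4.4).

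*Step 3: the target energy keeps its mass.* By (2.4), $N^{-1}\ln Z_N(b)\to p(b)$. Since $p$ is differentiable, Chernoff's bound shows that $\pi_\beta(|H/N+p'(\beta)|>\eta)$ is exponentially small for each $\eta>0$. The accuracy requirement then gives
$$\pi\big(|H/N+p'(\beta)|\le\eta_N\big)\ge\tfrac12e^{-N^{1/3}}$$
for large $N$ and some $\eta_N\to0$. By Lemma 4.1, this range of energies is covered by at most $N$ windows centred at points $e_N(b)$ with $b=\beta+o(1)$. One of them, with parameter $b_N\to\beta$, has mass $e^{-o(\sqrt N)}$. Its part with $m=0$ is negligible by (4.4). Since $W(\beta)\ge0$, (4.3) gives
$$V^+(b_N)=o(1),\qquad V^-(b_N)=2W(\beta)+o(1).\tag{4.5}$$

*Step 4: the cuts.* Put $\tau_N=N^{-1/2}\ln t_{rel}(\pi)$. It is enough to consider subsequences on which $\tau_N$ is bounded above. For $s\in(\beta_c,\beta)$ let
$$A_\pm(s)=\{\sigma:\ \pm m(\sigma)>0,\ H(\sigma)\le e_N(s)\}.$$
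One flip changes $H$ by at most $2+2\max|h_i|\le w$. So $\partial A_\pm(s)$ lies in the union of $B_\pm(s)$ and the set in (4.4). If $A_\pm(s)$ and its complement both have mass at least $e^{-\omega_N\sqrt N}$ with $\omega_N$ bounded, then (2.2) gives
$$V^\pm(s)\le\tau_N+\omega_N+o(1).\tag{4.6}$$

For large $N$, the set $A_-(s)$ contains $B_-(b_N)$ and its complement contains $B_+(b_N)$. By (4.5) and (4.6),
$$V^-(s)\le\tau_N+2W(\beta)+o(1).\tag{4.7}$$
Together with (4.3), this shows that $V^\pm(s)$ is bounded for each fixed $s$.

Now fix $\beta_c<s<t<\beta$. Then $e_N(s)-e_N(t)$ is positive and of order $N$. So $A_-(s)$ also contains $B_-(t)$. The set $A_+(t)$ contains $B_+(b_N)$, and its complement contains both $B_+(s)$ and $B_-(t)$. Three more applications of (4.6) give
$$V^-(s)\le\tau_N+V^-(t)+o(1),\tag{4.8}$$
$$V^+(t)\le\tau_N+V^+(s)+o(1),\tag{4.9}$$
$$V^+(t)\le\tau_N+V^-(t)+o(1).\tag{4.10}$$
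We now eliminate $V^\pm$ by means of (4.3).

- The sum of (4.8) and (4.9) gives $\tau_N\ge W(s)-W(t)-o(1)$.
- Inequality (4.7) and $V^+(s)\ge0$ give $\tau_N\ge2(W(s)-W(\beta))-o(1)$.
- Inequality (4.10) gives $\tau_N\ge-2W(t)-o(1)$.

Since $s<t$ are arbitrary and $W$ is continuous, $\liminf\tau_N\ge\Xi(W)$. ∎

### 4.4. Proof of Lemma 4.2(2)

Again assume $W(\beta)\ge0$, and note that $W=0$ on $[1/2,\beta_c]$. Put $\overline W(b)=\max_{s\le b}W(s)\ge0$ and
$$u(b)=\max\big\{0,\ 2W(b),\ 2\overline W(b)-\Xi(W)\big\}.$$
This function has the following properties on $[1/2,\beta]$:
$$u\ge0,\qquad0\le u-2W\le\Xi(W),\qquad u(\beta)=2W(\beta),\qquad u(s)\le u(t)+\Xi(W)\ \text{ for }s\le t.\tag{4.11}$$
The upper bound on $u-2W$ uses the first and third terms of (4.1). The value at $\beta$ uses the second term. The last property holds because $u(s)\le2\overline W(t)$.

Fix $\eta>0$ and a Lipschitz function $\psi$ with $|\psi-(u-W)|\le\eta$. We apply Lemma 2.1 with
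$$b_0=\beta_{c,N},\qquad\Lambda=Np_N+\sqrt N\,\psi,\qquad o=(\beta,x_N(\beta)).$$
Then
$$U(b,x)=N\big(p_N(b)-F_N(b,x^2)\big)+\sqrt N\big(\psi(b)-D_N(b,x)\big).\tag{4.12}$$
For large $N$, up to an error of at most $2\eta$, the function $U/\sqrt N$ equals $u(b)$ at $(b,-x_N(b))$ and equals $u(b)-2W(b)$ at $(b,x_N(b))$.

From a point $(b,x)$, first move in the $x$ direction to the nearer of $\pm x_N(b)$. The first term of (4.12) decreases along this segment. Within distance $\eta$ of the starting point, the second term changes by at most $C\eta\sqrt N$, with $C$ independent of $\eta$. Beyond that distance the first term has decreased by at least $\kappa(\eta)N$, which dominates the change in the second. This decrease follows from compactness, from uniform convergence, and from the strict monotonicity of $F(b,\cdot)$ on either side of the ridge. So $U$ rises by at most $C\eta\sqrt N$ on the segment.

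With (4.11), this also shows that $\min U\ge-C\eta\sqrt N$, while $U(o)\le2\eta\sqrt N$.

If we have arrived on the negative branch, follow it down to $(\beta_{c,N},0)$. In either case, follow the positive branch up to $o$. By (4.11), along this route $U$ exceeds its value at the point of arrival by at most $(\Xi(W)+4\eta)\sqrt N$.

Lemma 2.1 therefore applies with $\Delta+\Delta_0\le(\Xi(W)+C\eta)\sqrt N$. Let $N\to\infty$ and then $\eta\to0$. ∎

### 4.5. Proof of Theorem 4.1

The summand in $D_N$ equals $\frac12\ln\big(\cosh(x+bh_i)/\cosh(x-bh_i)\big)$. Its derivatives in $(b,x)$ up to order four are odd in $h_i$ and bounded by $C(1+|h_i|)^4$. Hence $D_N$ is bounded in mean square in the Sobolev space $W^{4,2}$ of the rectangle, which embeds compactly in $C^2$. By the central limit theorem, $D_N$ converges in law in $C^2$ to
$$D(b,x)=\mathbb G\big(h\mapsto\operatorname{arctanh}(\tanh x\tanh bh)\big).$$
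Here $\mathbb G$ is the isonormal Gaussian process on the $L^2$ space of the law of $h$. We may take $\mathbf W(b)=D(b,x(b))$.

*Item (1).* Put $\Xi_N=\Xi\big(b\mapsto D_N(b,x(b))\big)$, which converges in law to $\Xi$. Let $\mathcal K\subset C^2$ be compact. Lemma 4.2 and a subsequence argument show that, on $\Omega_0$,
$$\mathbf 1_{\{D_N\in\mathcal K\}}\Big(\big|N^{-1/2}\ln T_N-\Xi_N\big|+\big|N^{-1/2}\ln T_N^L-\Xi_N\big|\Big)\to0 .$$
By tightness, the expression in brackets tends to zero in probability.

*Item (2).* Fix $s\in(\beta_c,\beta)$. The functions $g_s$ and $g_\beta$ are real analytic. As $h\to\infty$ they approach their limits at the different rates $e^{-2sh}$ and $e^{-2\beta h}$. They are therefore linearly independent on every interval, so $(\mathbf W(s),\mathbf W(\beta))$ is a non-degenerate Gaussian vector. The event $\{\mathbf W(s)<-r,\ \mathbf W(\beta)>0\}$ has positive probability, and on it $\Xi>r$.

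Differentiating $F_z(b,x(b)^2)=0$ gives, for $b>\beta_c$,
$$\mathbf W'(b)=\frac{J[D](b)}{-2x(b)F_{zz}(b,x(b)^2)}.$$
So $\Xi=0$ exactly when $J[D]\ge0$ throughout $[\beta_c,\beta]$ or $J[D]\le0$ throughout.

Let $\xi=\mathbb G(\operatorname{sgn})$ and $d(b,x)=\mathbb E\operatorname{arctanh}(\tanh x\tanh b|h|)$. Then $\xi$ is standard normal and independent of $D^\perp=D-\xi d$. Since $\partial_xd>0$ and $x\,\partial_bd\ge0$, we have $J[d]>0$ on $[\beta_c,\beta]$. Thus
$$\min_b\frac{J[D](b)}{J[d](b)}=\xi+\min_b\frac{J[D^\perp](b)}{J[d](b)}$$
has a positive density on $\mathbb R$. The same holds for the maximum. Consequently
$$\mathbb P(\Xi=0)=\mathbb P\big(\min_b|J[D](b)|>0\big)>0.\tag{4.13}$$

*Item (3).* Let $C$ be the constant of Lemma 2.2 for $K=\mathbb E|h|+1$. Item (1) gives $\limsup\mathbb P(T_N\le CN^9)\le\mathbb P(\Xi=0)$.

For the converse, fix $\eta>0$ and a compact $\mathcal K\subset C^2$. On $\Omega_0$, for all large $N$, the conditions $D_N\in\mathcal K$ and $\min|J[D_N]|>\eta$ imply $T_N\le CN^9$. Otherwise there would be a subsequence of exceptions with $D_N\to G$ and, after reversal if necessary, $J[G]\ge\eta$. This contradicts Lemma 2.2 with $G_N=D_N$ and $\delta_N=N^{-1/2}$.

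Tightness and the portmanteau theorem now give $\liminf\mathbb P(T_N\le CN^9)\ge\mathbb P(\min|J[D]|>\eta)$. Let $\eta\to0$ and use (4.13). ∎

### 4.6. Proof of Corollary 4.1

We compare tempering with the Metropolis chain for its marginal, as in Madras and Piccioni (1999). The marginal $\sum_kw_k\pi_{b_k}$ equals $\pi^\phi$ for
$$\phi(u)=-\ln\sum_kw_ke^{-b_ku}/Z_N(b_k).$$
This function is $L$-Lipschitz, and the weight condition gives $\|\pi^\phi-\pi_\beta\|_{TV}<1-e^{-N^{1/3}}$.

For a test function $g$ that depends only on $\sigma$, the tempering chain has variance $\operatorname{Var}_{\pi^\phi}(g)$ and Dirichlet form $\sum_kw_k\mathcal E_{\pi_{b_k}}(g)\le\mathcal E_{\pi^\phi}(g)$. Its relaxation time is therefore at least $T_N^L$. By Theorem 4.1,
$$\liminf_{N\to\infty}\mathbb P\big(T_N^L>e^{r\sqrt N}\big)\ge\mathbb P(\Xi>r)>0 .\qquad∎$$
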